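# Low-Temperature Consensus-based Optimization on Wide Neural Networks: Global Optimality with Two Particles and Matching Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study neural network training by the smoothing iterative consensus-based optimization (SICBO) algorithm of Wei and Bian, in which $N$ particles share one multiplicative Gaussian noise. First, we consider ReLU networks of any depth with a linear output, distinct inputs and independent random initialization. The loss is any continuous coercive function with Lebesgue-null level sets, so it may be nonconvex and non-Lipschitz. For every $N\ge2$, we prove that the consensus point is globally optimal to any prescribed accuracy and confidence. This requires wide hidden layers, a much wider last hidden layer, slow contraction, and small temperature and smoothing parameters. Second, we consider least-squares fitting of $M$ samples by one layer of $n$ bounded Lipschitz neurons with a well-conditioned Gram matrix. In an explicit range of $(n,N,M)$, suitable parameters give root-mean-square error $O(n^{-c\log N/M})$. Finally, we show that at zero temperature and fixed noise level this exponent is optimal up to a constant factor, for random labels and all polynomially bounded, label-independent initializations.

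## 1 Introduction

Training a neural network is a standard example of high-dimensional nonsmooth nonconvex optimization. It is also a main motivation for consensus-based optimization (CBO), a derivative-free particle method introduced in [17] and adapted to high dimensions in [7]. Ha, Jin and Kim [14] analyzed the discrete scheme
$$x^{i,k+1}=x^{i,k}-(\gamma\mathbf 1+\eta^k)\odot(x^{i,k}-\bar x^{\star,k}),\qquad i=1,\dots,N,\tag{1.1}$$
where $\bar x^{\star,k}$ is a Gibbs average of the particles and the noise $\eta^k\sim\mathcal N(0,\zeta^2I_d)$ is common to all of them. If
$$\rho:=\sqrt{(1-\gamma)^2+\zeta^2}<1,\tag{1.2}$$
the particles converge to a random consensus point $x_\infty$.

Wei and Bian [20] evaluate the Gibbs weights with a smoothing of the objective $f$. Their SICBO algorithm extends the theory of [14] to non-Lipschitz objectives. The error estimates in [14, 20], and the recent one in [15], require prepared initial data and bound $\operatorname{ess\,inf}f(x_\infty)$. They describe the most favorable runs and do not give a probability of success.

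Bounds for typical runs are available for large swarms through mean-field approximation [3, 13]. See also [2, 12] for variants with persistent diffusion. In general the required swarm size grows exponentially with the dimension, although separability of the objective reduces this dependence [4, 11]. For two-layer networks, De Deyn, Herty and Samaey [8] proved decay of the variance in a mean-field model. They observed numerically that the training error decreases with both the width and the swarm size.

In its last experiment, [20] trains a ReLU network with $291$ parameters using only $200$ particles, with $\rho^2=0.9901$ and inverse temperature $10^{20}$. This raises two questions. Can the unmodified algorithm reach the global minimum of a training problem with far fewer particles than parameters? How does its error depend on the width $n$, the swarm size $N$ and the sample size $M$? We prove the following results for any fixed $\zeta\in(0,1)$.

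- **Two particles suffice** (Theorem 4.3). Take a ReLU network of any depth with a linear output and distinct inputs, and any continuous coercive loss with null level sets. Initialize all parameters independently from $\mathcal N(0,1)$ or uniformly on $[-1,1]$. For every $N\ge2$, the value $f(x_\infty)$ is near the global minimum with high probability if the inner layers are wide, $\rho$ is close to $1$ and the last hidden layer is sufficiently wide.
- **An explicit error estimate** (Theorem 5.2). For least squares with one layer of bounded Lipschitz neurons, we bound the error in terms of $n$, $N$, $M$ and the spectrum of a Gram matrix.
- **A matching lower bound** (Theorem 5.3 and Corollary 6.3). For two families of networks with random labels, in the range (6.1), the best root-mean-square error attainable at zero temperature is $n^{-\Theta(\log N/M)}$. Thus a small error $\varepsilon$ is attainable exactly when, up to a constant factor,
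$$\log N\cdot\log n\ \gtrsim\ M\log(1/\varepsilon).$$

The positive results hold at zero temperature, and for SICBO once the temperature and smoothing parameters are small enough. We do not quantify these two thresholds. We know of no earlier high-probability optimality theorem for CBO on neural networks with a fixed swarm.

The mechanism is as follows. Common noise only rescales the coordinates of the initial swarm. A wide network, however, sums many independently rescaled coordinates, so its outputs receive fresh additive noise at each step. This lasts for order $\log n$ steps. After that a few coordinates dominate, much as in the random energy model [9], and the swarm collapses.

Several ingredients are borrowed. The product formula for particle differences is from [14], and zero-temperature CBO was studied in [6]. The Gaussian limit of wide networks is due to Neal [16], and Gram matrix conditions are standard for gradient descent [10]. The progress rate $\log N/M$ is familiar from evolution strategies [1]. Our lower bound adapts the counting argument of Teytaud and Gelly [18].

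Section 2 collects probabilistic tools, and Section 3 describes the solution process. Section 4 proves global optimality. Section 5 gives the upper and lower error bounds, which are compared on examples in Section 6. Section 7 concludes.

## 2 Notations and preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\odot$ for the coordinatewise product, $\preceq$ for the semidefinite order, and $t_+=\max\{t,0\}$. The law $\nu$ is either $\mathcal N(0,1)$ or the uniform law on $[-1,1]$. The noise level $\zeta\in(0,1)$ is fixed, and (1.2) is always assumed. Positive constants $c,C$ may change from line to line. They never depend on $\gamma$, and they depend only on $\zeta$ unless stated otherwise.

**Proposition 2.1** ([5]).

(i) If $g$ is a standard Gaussian vector and $\phi$ is $t$-Lipschitz, then $\mathbb Ee^{\theta(\phi(g)-\mathbb E\phi(g))}\le e^{\theta^2t^2/2}$ for all real $\theta$. In particular, if $Y\sim\mathcal N(0,\Sigma)$, then
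$$\mathbb P\big(\|Y\|>\sqrt{\operatorname{tr}\Sigma}+t\sqrt{\|\Sigma\|}\big)\le e^{-t^2/2}.$$

(ii) (Sudakov) If $(g_i)_{i\in I}$ is a finite centered Gaussian family with $\mathbb E(g_i-g_j)^2\ge t^2$ for $i\ne j$, then $\mathbb E\max_ig_i\ge ct\sqrt{\log|I|}$.

**Proposition 2.2** (Matrix Chernoff bound [19]). Let $X_l$ be independent symmetric $M\times M$ matrices with $0\preceq X_l\preceq RI$ and $m_1I\preceq\mathbb E\sum_lX_l\preceq m_2I$. Then $\frac{m_1}2I\preceq\sum_lX_l\preceq2m_2I$ with probability at least $1-2Me^{-m_1/(8R)}$.

We need a form of Sudakov's bound that allows shifts.

**Lemma 2.3.** Let $g_1,\dots,g_N$, $N\ge2$, be as in Proposition 2.1(ii), and let $\sum_im_i=0$. Then $\mathbb E\max_i(m_i+g_i)\ge ct\sqrt{\log N}$.

*Proof.* The expectation is at least $m^*=\max_im_i$. The nonnegative numbers $m^*-m_i$ have mean $m^*$. Hence $I=\{i:m_i\ge-m^*\}$ has more than $N/2$ elements, and so $|I|\ge\sqrt N$. Sudakov's bound on $I$ shows that the expectation is also at least $ct\sqrt{\log N}-m^*$. Average the two bounds. ∎

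## 3 The SICBO algorithm and its solution process

**Algorithm 1.** Take $N\ge2$ initial points $x^{i,0}=a^i\in\mathbb R^d$, independent of the noise. For $k=0,1,\dots$:

- **Step 1.** Choose a probability vector $\pi^k\in\mathbb R^N$ and set $\bar x^{\star,k}=\sum_i\pi^k_ix^{i,k}$.
- **Step 2.** Draw $\eta^k\sim\mathcal N(0,\zeta^2I_d)$ independently of the past.
- **Step 3.** Update all particles by (1.1).

SICBO uses the *Gibbs rule* $\pi_i^k\propto\exp(-\beta\tilde f(x^{i,k},\mu_k))$. The only property of the smoothing function that we need is $\lim_{z\to x,\,\mu\downarrow0}\tilde f(z,\mu)=f(x)$.

The zero-temperature version is the *best-particle rule* $\pi^k=e_{i_k}$, where $i_k$ is the least index minimizing $f(x^{i,k})$. Under this rule the selected particle does not move, so $f(\bar x^{\star,k})$ is nonincreasing.

Put $\xi_l^k=1-\gamma-\eta_l^k$ and $S_l^k=\prod_{j<k}\xi_l^j$. The ratio $\mathbb E|\xi_l^k|/\rho$ is continuous in $\gamma\in[0,2]$ and is strictly less than $1$. Hence there is $\vartheta=\vartheta(\zeta)<1$ such that
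$$\mathbb E|S_l^k|\le(\vartheta\rho)^k,\qquad\mathbb E(S_l^k)^2=\rho^{2k},\qquad\mathbb E(S_l^k)^4\le3^k\rho^{4k}.\tag{3.1}$$
With $a(\pi)=\sum_i\pi_ia^i$, define
$$x(\pi^0,\dots,\pi^k)=a(\pi^0)+\sum_{j=1}^kS^j\odot\big(a(\pi^j)-a(\pi^{j-1})\big).\tag{3.2}$$

A *word* is a sequence $\sigma=(i_0,\dots,i_k)$ of particle indices, with length $|\sigma|=k+1$. We write $x(\sigma)=x(e_{i_0},\dots,e_{i_k})$, and $\sigma j$ for $\sigma$ followed by $j$. Let $J(\sigma)$ be the number of maximal runs of equal letters in $\sigma$. Repeating the last letter does not change $x(\sigma)$.

**Lemma 3.1.** For any choice of weights, $x^{i,k}=x(\pi^0,\dots,\pi^{k-1},e_i)$ and $\bar x^{\star,k}=x(\pi^0,\dots,\pi^k)$. The variable
$$U=2\max_i\|a^i\|\sum_{k\ge0}\vartheta^{-k/2}\|S^k\|_\infty$$
is finite a.s., and $\mathbb EU\le Cd\,\mathbb E\max_i\|a^i\|$. All points (3.2) have norm at most $U$, and
$$\|x(\pi^0,\dots,\pi^{k'})-x(\pi^0,\dots,\pi^k)\|\le U\vartheta^{k/2}\qquad(k'\ge k).\tag{3.3}$$
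Changing each $\pi^j$ by at most $t$ in the $\ell_1$ norm changes (3.2) by at most $Ut$. In particular, all particles converge a.s. to a common point $x_\infty$.

*Proof.* Write (1.1) as $x^{i,k+1}=\bar x^{\star,k}+\xi^k\odot(x^{i,k}-\bar x^{\star,k})$. Induction gives $x^{i,k}-\bar x^{\star,k}=S^k\odot(a^i-a(\pi^k))$ and the two identities. The other claims follow from (3.2) and $\mathbb E\|S^k\|_\infty\le d\vartheta^k$. ∎

Since (3.2) acts coordinatewise, the lemma also applies to any block of coordinates.

**Lemma 3.2.** Consider coordinates $l$ whose initial values $a_l^i$ are all independent with law $\nu$.

(i) For a fixed word $\sigma$, the variables $x_l(\sigma)$ are i.i.d. and symmetric. Moreover, $\mathbb Ex_l(\sigma)^2\le CJ(\sigma)^2$ and $\mathbb P(|x_l(\sigma)|\ge1/4)\ge c$.

(ii) For $t\in[-1,1]$ and $\epsilon>0$, the event that $|x_l(\sigma)-t|\le\epsilon$ for all words $\sigma$ has probability at least $c(\zeta,N,\epsilon)>0$.

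*Proof.* For every $b>0$, the probability that $|\xi_l^0|\le b$ is bounded below uniformly in $\gamma$.

(i) The first claims follow from (3.2), which has at most $J(\sigma)$ nonzero terms. Next write $x_l(\sigma)=a_l^{i_0}+\xi_l^0Y$, where $(a_l^{i_0},Y)$ is independent of $\xi_l^0$ and $\mathbb E|Y|\le C$. With probability at least $1/4$, both $|a_l^{i_0}|\ge1/2$ and $|Y|\le4C$. It then suffices that $|\xi_l^0|\le1/(16C)$.

(ii) Factoring out $|\xi_l^0|$ in the same way shows that $\sum_{k\ge1}|S_l^k|\le1/2$ with probability at least $c$. It then suffices that $|a_l^i-t|\le\epsilon/2$ for all $i$. ∎

The next lemma transfers results from the best-particle rule to SICBO.

**Lemma 3.3.** Let $x=(w,v)$ and $f(x)=\Phi(A(w)v)$, where $A(w)\in\mathbb R^{M\times n}$ and $\Phi$ are continuous and all level sets of $\Phi$ are Lebesgue-null. Suppose that the initial $v$-coordinates have a joint density and are independent of the initial $w$-coordinates. Let $\mathcal R$ be the event that $A(w(\sigma))$ has rank $M$ for every word $\sigma$.

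Almost surely on $\mathcal R$, the consensus point of the Gibbs rule tends to that of the best-particle rule, run with the same noise, as $\beta\to\infty$ and $\sup_k\mu_k\to0$. For either rule, the same limit is obtained if the initial points are also perturbed by amounts tending to zero.

*Proof.* Fix a possibly empty word $\sigma$ and $i\ne j$. Condition on the noise and the initial $w$-coordinates. Then $v_l(\sigma i)$ and $v_l(\sigma j)$ are linear forms in the $N$ initial values of $v_l$. Their coefficient vectors are a.s. distinct and both sum to $1$, so they are linearly independent. Thus $(v(\sigma i),v(\sigma j))$ has a density. By Fubini's theorem, $f(x(\sigma i))\ne f(x(\sigma j))$ a.s. on $\mathcal R$.

There are countably many words, so the best particle is unique at every step. By induction on $k$, each weight vector $\pi^k$ converges to $e_{i_k}$. The tail bound (3.3) completes the proof. ∎

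## 4 Global optimality for deep ReLU networks

Let $u_1,\dots,u_M\in\mathbb R^p$ be the inputs and let $L\ge2$. The first $L-2$ hidden layers, called the *inner layers*, have width $\bar n$ and parameters $\theta=(W_j,b_j)_{j\le L-2}$. They compute
$$h_m(\theta)=\big(W_{L-2}(\cdots(W_1u_m+b_1)_+\cdots)+b_{L-2}\big)_+,$$
with $h_m=u_m$ if $L=2$. The last hidden layer has width $n$. For $x=(\theta,w_1,\dots,w_n,v)$, set
$$F(x)=\frac1{\sqrt n}\sum_{l=1}^nv_l\,\psi(w_l,h(\theta))\in\mathbb R^M,\qquad\psi(w,h)=\big(\langle w,(h_m,1)\rangle_+\big)_{m\le M}.\tag{4.1}$$
We minimize $f=\Phi\circ F$ over all parameters.

**Assumption 1.** The inputs are distinct. The loss $\Phi:\mathbb R^M\to\mathbb R$ is continuous, tends to $+\infty$ at infinity, and has Lebesgue-null level sets. All coordinates of all initial particles are independent with law $\nu$.

For example, $\Phi(z)=\sum_m|z_m-y_m|^q$ is allowed for every $q>0$. So are losses with many local minima, such as the Rastrigin function of the residual. In this section constants may depend on $\Phi$, $N$, $L$ and the inputs.

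We first analyze the algorithm at infinite width, where the outputs form a Gaussian field on the tree of words.

**Proposition 4.1.** Let $B\ge1$ and $\varepsilon,\delta>0$. The following holds for all sufficiently large $K$. Let $(G(\sigma))_{1\le|\sigma|\le K+1}$ be a centered Gaussian family in $\mathbb R^M$ that is unchanged when the last letter is repeated. Assume that:

(a) $\mathbb E\|G(\sigma)\|^2\le BJ(\sigma)^4$.

(b) If $\sigma$ is empty or does not end in $j$, then the conditional covariance of $G(\sigma j)$, given all $G(\tau)$ with $|\tau|\le|\sigma|$ and all $G(\sigma j')$ with $j'\ne j$, is at least $B^{-1}I$.

(c) $\|\operatorname{Cov}(G(\sigma j)-G(\sigma),G(\tau))\|\le BK^4\vartheta^{(|\sigma|-|\tau|)/2}$ whenever $1\le|\tau|\le|\sigma|$.

Choose $i_k$ successively to minimize $j\mapsto\Phi(G(i_0,\dots,i_{k-1},j))$. Then a.s. no ties occur, and
$$\mathbb P\big(\Phi(G(i_0,\dots,i_K))<\min\Phi+\varepsilon\big)\ge1-\delta.$$

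*Proof.* Ties are excluded by (b) and the assumption on level sets. Below, constants may also depend on $B,\varepsilon,\delta$.

Fix a ball $\mathcal T$ on which $\Phi<\min\Phi+\varepsilon$. By (a) and coercivity, there is a ball $\mathcal B\supset\mathcal T$ that contains $\{\Phi\le\Phi(G(1))\}$ with probability at least $1-\delta/2$. Let $\mathcal E$ be the event that this inclusion holds but no examined value $G(i_0,\dots,i_{k-1},j)$, $k\le K$, lies in $\mathcal T$. The selected values of $\Phi$ are nonincreasing, so it suffices to show that $\mathbb P(\mathcal E)\to0$ as $K\to\infty$, uniformly in $G$. Put $\alpha=1/(8M)$.

*Step 1: words with many runs.* Let $Y\sim\mathcal N(m,\Sigma)$ with $\Sigma\succeq B^{-1}I$. The function $\|\Sigma^{-1/2}(z-m)\|$ varies by at most $C$ on $\mathcal B$. If $t$ is its minimum there, then
$$\mathbb P(Y\in\mathcal B)\le C\frac{e^{-t^2/2}}{\sqrt{\det\Sigma}},\qquad\mathbb P(Y\in\mathcal T)\ge c\frac{e^{-(t+C)^2/2}}{\sqrt{\det\Sigma}}.$$
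Treating the cases $t^2\ge2\log K$ and $t^2<2\log K$ separately, we obtain
$$\mathbb P(Y\in\mathcal B)\le C/K+Ce^{C\sqrt{\log K}}\,\mathbb P(Y\in\mathcal T).\tag{4.2}$$

Let $k_*$ be the first step at which an examined value lies in $\mathcal T$. Let $\mathcal S_k$ be the event that $k_*\ge k$ and $G(i_0,\dots,i_{k-1},j)\in\mathcal B$ for some $j\ne i_{k-1}$. Condition on the values at all words of length at most $k$. Then (b) and (4.2) give
$$\mathbb P(\mathcal S_k)\le C/K+Ce^{C\sqrt{\log K}}\,\mathbb P(k_*=k).$$
Hence $\sum_{k=1}^K\mathbb P(\mathcal S_k)\le Ce^{C\sqrt{\log K}}$. On $\mathcal E$, a change of letter at step $k$ implies $\mathcal S_k$. Markov's inequality therefore gives
$$\mathbb P\big(\mathcal E,\ J(i_0,\dots,i_K)>K^\alpha\big)\to0.$$

*Step 2: words with few runs.* At most $\exp(CK^\alpha\log K)$ words of length $K+1$ have $J\le K^\alpha$. Fix such a deterministic word $(i_0,\dots,i_K)$. It has a run of length at least $K^{1-\alpha}$, starting at some index $k_1$. Fix $j\ne i_{k_1}$, let $b=\lceil\log^2K\rceil$ and $r=\lfloor\sqrt K\rfloor$, and define
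$$Y_0=G(i_0,\dots,i_{k_1}),\qquad D_s=G(i_0,\dots,i_{k_1+sb-1},j)-Y_0\quad(1\le s\le r).$$
For large $K$ the indices $k_1,\dots,k_1+rb$ lie in the run. If this word is selected and $\mathcal E$ occurs, then
$$Y_0\in\mathcal B\quad\text{and}\quad Y_0+D_s\notin\mathcal T\quad\text{for all }s.\tag{4.3}$$

Let $\Sigma$ be the covariance of $(Y_0,D_1,\dots,D_r)$ and $\Sigma_0$ its block diagonal. By (a) and (b), the diagonal blocks lie between $B^{-1}I$ and $CK^{4\alpha}I$. By (c), the other blocks have norm at most $2BK^4\vartheta^{(b-1)/2}$. Thus, for large $K$,
$$(1-1/K)\Sigma_0\preceq\Sigma\preceq(1+1/K)\Sigma_0.$$
The density of $\mathcal N(0,\Sigma)$ is therefore at most $\big(\frac{K+1}{K-1}\big)^{M(r+1)/2}\le2$ times that of $\mathcal N(0,(1+1/K)\Sigma_0)$.

Under the latter law the blocks are independent, and $\mathbb P(z+D_s\in\mathcal T)\ge cK^{-2\alpha M}=cK^{-1/4}$ for $z\in\mathcal B$. So (4.3) has probability at most $2\exp(-cK^{1/4})$. Since $\alpha\le1/8$, the sum over all these words tends to zero. ∎

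Next we show that the inner layers keep the inputs apart, whichever particles are selected. Write $h(\sigma)=h(\theta(\sigma))$, and let
$$\mathcal H_R=\{h:\ \|h_m\|\le R,\ \ \|h_m-h_{m'}\|_\infty\ge1/R\ \text{ for }m\ne m'\}.$$

**Lemma 4.2.** Let $\delta>0$. For every sufficiently large $\bar n$ there is $R$ such that, with probability at least $1-\delta$,
$$h(\sigma)\in\mathcal H_R\quad\text{and}\quad\|h(\sigma j)-h(\sigma)\|\le R\vartheta^{|\sigma|/2}\qquad\text{for all }\sigma,j.\tag{4.4}$$
Neither $R$ nor the threshold for $\bar n$ depends on $\gamma$.

*Proof.* The case $L=2$ is trivial. Otherwise, apply Lemma 3.1 to the $O(\bar n^2)$ coordinates of $\theta$. With probability at least $1-C/\bar n$ we have $U\le\bar n^4$. On the ball of this radius, the size and the Lipschitz constant of $h$ are at most $\bar n^C$. This proves all claims except separation.

Fix $\sigma$. Suppose that the inputs $g,g'$ of one layer for two samples satisfy $\|g-g'\|_\infty\ge t$. The weights of this layer are independent of $g,g'$. For a given neuron, Lemma 3.2(i) shows that the largest coordinate of $g-g'$ contributes at least $t/4$ in absolute value to the difference of the preactivations, with probability at least $c$. The remaining contribution is independent and symmetric. Hence the preactivations $z,z'$ satisfy $|z-z'|\ge t/4$ with probability at least $c/2$.

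Now $|z-z'|=|z_+-z'_+|+|(-z)_+-(-z')_+|$. By symmetry, the outputs differ by at least $t/8$ with probability at least $c/4$. The neurons of a layer are conditionally independent. Therefore, outside an event of probability $Ce^{-c\bar n}$, the vectors $h_m(\sigma)$ are separated by
$$c_1=8^{-L}\min_{m\ne m'}\|u_m-u_{m'}\|_\infty.$$

Take a union bound over the polynomially many words of length at most $k_1=\lceil C'\log\bar n\rceil$. If $C'$ is large, (3.3) shows that extending a word of length $k_1$ moves each $h_m$ by at most $c_1/4$. This proves separation for all words. ∎

**Theorem 4.3.** Suppose Assumption 1 holds, and let $N\ge2$ and $\varepsilon,\delta>0$. For every sufficiently large $\bar n$ there is $\rho_0<1$ with the following property. For every $\gamma$ with $\rho_0<\rho<1$ and all sufficiently large $n$, the best-particle rule satisfies
$$\mathbb P\big(f(x_\infty)<\min\Phi+\varepsilon\big)>1-\delta.\tag{4.5}$$
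For each such $\gamma$ and $n$, the SICBO algorithm also satisfies (4.5) whenever $\beta$ is large enough and $\sup_k\mu_k$ is small enough.

Since $\min\Phi\le\inf f$, the estimate (4.5) is a statement of global optimality.

*Proof.* Apply Lemma 4.2 with $\delta/3$. Condition on initial data and noise of the inner layers for which (4.4) holds. Constants may now depend on $\bar n$ and $R$, but not on this realization or on $K$.

*Step 1: the features are nondegenerate.* Let $h\in\mathcal H_R$. Choose a direction along which the $h_m$ have distinct projections, and choose biases interlacing these projections. The resulting $M$ vectors $\psi(w,h)$ form an invertible triangular matrix after reordering. By homogeneity we may take $\|w\|_\infty\le1$.

By compactness of $\mathcal H_R$, there are $\epsilon>0$ and finitely many vectors $\hat w_1,\dots,\hat w_r$ in the unit cube such that
$$\sum_{j\le r}\psi(w_j',h)\psi(w_j',h)^{\mathrm T}\succeq cI\quad\text{if }h\in\mathcal H_R\text{ and }\|w_j'-\hat w_j\|_\infty\le\epsilon\text{ for all }j.$$
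By Lemma 3.2(ii), a given neuron stays within $\epsilon$ of $\hat w_j$ for all words with probability at least $c$. This has two consequences. First, the rank event $\mathcal R$ of Lemma 3.3 has conditional probability tending to $1$ as $n\to\infty$. Second, $\psi(\sigma):=\psi(w_1(\sigma),h(\sigma))$ satisfies
$$\mathbb E\,\psi(\sigma)\psi(\sigma)^{\mathrm T}\succeq cI\quad\text{for every }\sigma.\tag{4.6}$$

*Step 2: the Gaussian limit.* Fix $K$ and assume $\rho^K\ge1/2$. The neurons of the last hidden layer are i.i.d. By the central limit theorem, $(F(x(\sigma)))_{|\sigma|\le K+1}$ converges in law to a centered Gaussian family $G$. Its covariance is that of
$$X(\sigma)=v_1(\sigma)\psi(\sigma).$$
The families $v_1(\cdot)$ and $\psi(\cdot)$ are independent. We verify (a)–(c) with $B$ independent of $K$ and $\gamma$. Condition (a) follows from Lemma 3.2(i).

For (b), let $|\sigma|=k\ge1$ and let $\sigma$ end in $i\ne j$. Writing $\eta,S,a$ for the variables of the coordinate $v_1$, we have, for every $j'$,
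$$v_1(\sigma j')=v_1(\sigma)+(1-\gamma-\eta^{k-1})S^{k-1}(a^{j'}-a^i).$$
Set $Y=-\eta^{k-1}S^{k-1}a^j\psi(\sigma j)$. Words of length at most $k$ do not involve $\eta^{k-1}$. So $Y$ is uncorrelated with $X(\tau)$ for $|\tau|\le k$. It is also uncorrelated with $X(\sigma j')$ for $j'\ne j$, because $\mathbb Ea^j(a^{j'}-a^i)=0$. On the other hand, by (4.6),
$$\mathbb E\,X(\sigma j)Y^{\mathrm T}=\mathbb E\,YY^{\mathrm T}=\zeta^2\rho^{2k-2}\operatorname{Var}(\nu)\,\mathbb E\,\psi(\sigma j)\psi(\sigma j)^{\mathrm T}\succeq cI.$$
For a unit vector $e$, the $L^2$ distance of $\langle e,X(\sigma j)\rangle$ from the linear span of the other variables in (b) is thus at least $\|\langle e,Y\rangle\|_{L^2}$. The square of this distance is the corresponding conditional variance for $G$, which proves (b). For empty $\sigma$, use $Y=X(j)$.

For (c), let $t=|\tau|\le k=|\sigma|$. The increment $x(\sigma j)-x(\sigma)=S^k\odot(a^j-a^i)$ contains the factors $\xi^{t-1},\dots,\xi^{k-1}$, which are independent of $x(\tau)$ and of the remaining factors. By (3.1) and the Cauchy–Schwarz inequality, any two coordinates $l,l'$ of $(w_1,v_1)$ satisfy
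$$\mathbb E\,|x_l(\sigma j)-x_l(\sigma)|\,|x_{l'}(\tau)|\le CK\vartheta^{k-t}.\tag{4.7}$$
By (4.4),
$$\begin{aligned}\|X(\sigma j)-X(\sigma)\|\le{}&C|v_1(\sigma j)-v_1(\sigma)|\,\|w_1(\sigma j)\|\\&+C|v_1(\sigma)|\big(\|w_1(\sigma j)-w_1(\sigma)\|+\vartheta^{k/2}\|w_1(\sigma)\|\big).\end{aligned}$$
Multiply by $\|X(\tau)\|\le C|v_1(\tau)|\|w_1(\tau)\|$ and take expectations. Independence of $v_1$ and $w_1$, together with (4.7) and Lemma 3.2(i), gives (c).

*Step 3: conclusion.* Choose $K$ by Proposition 4.1 with $\delta/3$, and put $\rho_0=2^{-1/K}$. The value selected at step $K$ is a continuous function of the finitely many outputs, except at ties. Ties have probability zero for $G$. Convergence in law, followed by Fatou's lemma over the inner layers, gives
$$\liminf_{n\to\infty}\mathbb P\big(\mathcal R,\ f(\bar x^{\star,K})<\min\Phi+\varepsilon\big)\ge1-2\delta/3.$$
Since $f(x_\infty)\le f(\bar x^{\star,K})$, this proves (4.5). Lemma 3.3 gives the statement for SICBO. ∎

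## 5 Error estimation

### 5.1 Upper bound

We now minimize $f(x)=\|F(x)-y\|^2$, where $\|y\|\le\sqrt M$ and
$$F(x)=A(w)v=\frac1{\sqrt n}\sum_{l=1}^nv_l\psi_l(w_l),\qquad w_l\in\mathbb R^p.$$
Both layers are trained. We abbreviate $A(w(\sigma))$ to $A(\sigma)$.

**Assumption 2.** The maps $\psi_l:\mathbb R^p\to\mathbb R^M$ are $H$-Lipschitz, with $H\ge1$, and satisfy $\|\psi_l\|\le\sqrt M$. All initial coordinates are independent, with law $\nu$ for $w$ and $\mathcal N(0,s^2)$ for $v$. There are $0<\lambda\le\Lambda$ such that
$$\lambda I\preceq\mathbb E\,A(\sigma)A(\sigma)^{\mathrm T}\preceq\Lambda I\quad\text{for every fixed word }\sigma.\tag{5.1}$$

Taking traces shows that $\lambda\le1$ and that $\Lambda=M$ is always allowed. Suppose that all $\psi_l$ equal one map whose values on $[-1,1]^p$ span $\mathbb R^M$. Then Lemma 3.2(ii) gives (5.1) with $\lambda>0$ independent of $n$ and $\gamma$.

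For $\delta\in(0,1)$, put
$$\kappa=\frac{2MHp\log(2N)}{\lambda\delta},\qquad\ell=\log(\kappa\log n).$$
For a large constant $C_0$, we choose the parameters so that
$$n\ge\kappa^{C_0},\qquad T\ge\frac{C_0}\lambda\Big(\frac M{\log N}+\Lambda\ell\Big),\qquad\gamma=1-\sqrt{e^{-2/T}-\zeta^2}.\tag{5.2}$$
Then $\rho=e^{-1/T}$ and $\zeta^2/2\le\gamma<1$. Let $s_k=s\rho^k$ and $K=\lfloor(\log n)/20\rfloor$.

The next lemma shows that, after a short initial phase, motion of the hidden layer hardly affects the outputs. The noise of the output layer remains nondegenerate until step $K$.

**Lemma 5.1.** For each $c_0\in(0,1/2]$ there are constants $C_1,C_2\ge1$ such that the following holds if $C_0$ is large enough. Put
$$k_0=\lceil C_1\ell\rceil,\qquad Z^2=C_2(M+\Lambda\ell\log N),\qquad\omega=c_0\sqrt{\lambda\log N}.$$
Under Assumption 2 and (5.2), we have $k_0\le\min\{K,T\}$. With probability at least $1-\delta/2$, the rank event $\mathcal R$ holds, and so do the following statements for all words $\sigma$ of length $k_0+1$ and all $k\le K$.

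(i) For $i\ne j$, let $Y_l=(v_l^{i,k}-v_l^{j,k})^2/(2s_k^2)$. Then $\frac\lambda4I\preceq A(\sigma)\operatorname{diag}(Y)A(\sigma)^{\mathrm T}\preceq2\Lambda I$.

(ii) $\|A(\sigma)(v^{i,k}-v^{j,k})\|\le Zs_k$ for all $i,j$, and $\|F(a^1)\|\le Zs$.

(iii) If $\tau$ has length $k$ and begins with $\sigma$, then for every $j$,
$$\big\|F(x(\tau j))-F(x(\tau))-A(\sigma)\big(v(\tau j)-v(\tau)\big)\big\|\le\omega s_k.$$

*Proof.* We choose $C_1$, $C_2$ and $C_0$ in this order. For large $C_0$, (5.2) gives $k_0\le\min\{K,T\}$ and $\rho\ge\sqrt\vartheta$. In this proof $S_l^k$ denotes the multiplier of $v_l$, so that $v_l^{i,k}-v_l^{j,k}=S_l^k(v_l^{i,0}-v_l^{j,0})$.

(i) We also treat the choice $Y_l=(S_l^k/\rho^k)^2$. For both choices, the $Y_l$ are i.i.d. and independent of $A(\sigma)$, with $\mathbb EY_l=1$ and $\mathbb EY_l^2\le3^{K+1}$. By (3.1),
$$\mathbb P\Big(\max_{l,\,k\le K}(S_l^k/\rho^k)^2>n^{2/3}\Big)\le(K+1)3^Kn^{-1/3}\le n^{-1/4}.$$
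Also, all variables $(v_l^{i,0}-v_l^{j,0})^2/(2s^2)$ are at most $n^{1/12}$, except with probability $2nN^2\exp(-n^{1/12}/2)$. Outside these two events, every $Y_l$ equals $\tilde Y_l=\min\{Y_l,n^{3/4}\}$. The second moment bound gives $1/2\le\mathbb E\tilde Y_l\le1$.

The matrix $Q=A(\sigma)\operatorname{diag}(\tilde Y)A(\sigma)^{\mathrm T}$ is a sum of independent positive semidefinite matrices of norm at most $Mn^{-1/4}$. Apply Proposition 2.2 to $Q$ and to the scalar $n^{-1}\sum_l\tilde Y_l$. This gives
$$\tfrac\lambda4I\preceq Q\preceq2\Lambda I,\qquad\operatorname{tr}Q\le2M,\tag{5.3}$$
except with probability $4M\exp(-\lambda n^{1/4}/(16M))$. There are at most $(K+1)N^{K+3}$ such matrices. Since $n\ge\kappa^{C_0}$, the total failure probability so far is at most $\delta/8$.

(ii) Condition on all noise and on the initial hidden weights. The vector $A(\sigma)(v^{i,k}-v^{j,k})$, $i\ne j$, is then centered Gaussian. On the event just constructed, its covariance is $2s_k^2Q$, with $Q$ formed from $Y_l=(S_l^k/\rho^k)^2$. Similarly, $F(a^1)$ has covariance $s^2Q$ with $k=0$ and $\sigma=(1,\dots,1)$. Apply (5.3) and Proposition 2.1(i) with
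$$t^2=2\log\big(8(K+1)N^{k_0+3}/\delta\big)\le CC_1\ell\log N.$$
For large $C_2$, a union bound proves (ii), with a further failure probability of at most $\delta/8$.

(iii) Under the same conditioning, the error vector
$$\big(A(\tau j)-A(\sigma)\big)\big(v(\tau j)-v(\tau)\big)+\big(A(\tau j)-A(\tau)\big)v(\tau)$$
is centered Gaussian. Let
$$W_{l,k}=2\sum_e\max_i|a_e^i|\sum_{t\ge k}|S_e^t|,$$
where $e$ runs over the $p$ coordinates of $w_l$. This bounds the total motion of $w_l$ caused by the terms of index at least $k$ in (3.2). By (3.1), $\mathbb EW_{l,k}\le Cp\sqrt{\log N}(\vartheta\rho)^k$.

Boundedness of the neurons gives $\|\psi_l(w)-\psi_l(w')\|^2\le2H\sqrt M\|w-w'\|_1$. Hence, for all the words concerned, the conditional mean square of the error is at most
$$\Gamma_k=\frac{Cs^2H\sqrt M}n\sum_l\Big[(S_l^k)^2W_{l,k_0}+\Big(\sum_{t<k}|S_l^t|\Big)^2W_{l,k}\Big].$$
The two layers have independent multipliers, and $\vartheta/\rho\le\sqrt\vartheta$. Thus, for $k_0<k\le K$,
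$$\mathbb E\Gamma_k\le Cs_k^2K^2Hp\sqrt{M\log N}\,\vartheta^{k_0/2}.$$
Apply Markov's inequality for each $k$, and then Proposition 2.1(i) with a union bound over at most $N^{K+2}$ words. Except with probability $\delta/8$, every squared error is at most $(\kappa\log n)^C\vartheta^{k_0/2}s_k^2$. This is at most $\omega^2s_k^2$ when $C_1$ is large.

Finally, every extension $\tau$ of $\sigma$, of any length, satisfies
$$\|A(\tau)-A(\sigma)\|^2\le\frac{2H\sqrt M}n\sum_lW_{l,k_0}.$$
For large $C_1$ this is less than $\lambda/4$, except with probability $\delta/8$. By (5.3) with $Y_l=1$, the matrix $A(\tau)$ then has rank $M$. Shorter words are covered by repeating their last letter. ∎

**Theorem 5.2.** There is $C_0=C_0(\zeta)$ with the following property. Suppose that Assumption 2 and (5.2) hold, and that $sT\sqrt{\lambda\log N}\ge C_0\sqrt M$, which is automatic for $s=1$. Then, with probability greater than $1-\delta$, the best-particle rule satisfies
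$$\|F(x_\infty)-y\|<sT\sqrt{\lambda\log N}\;n^{-1/(20T)}.\tag{5.4}$$
The same holds for SICBO whenever $\beta$ is large enough and $\sup_k\mu_k$ is small enough.

*Proof.* Let $\mathcal F_k$ be generated by the initial data and $\eta^0,\dots,\eta^{k-1}$. The matrix $A=A(i_0,\dots,i_{k_0})$ is $\mathcal F_{k_0}$-measurable. Put
$$R^k=F(\bar x^{\star,k})-y,\qquad r_k=\|R^k\|,\qquad\hat R^k=R^k/r_k,$$
with $\hat R^k=e_1$ if $r_k=0$. The sequence $r_k$ is nonincreasing. For $k\ge k_0$, let $\bar v^k=N^{-1}\sum_iv^{i,k}$ and define
$$z^{j,k}=A(v^{j,k}-\bar v^k),\qquad B_k=-\langle\hat R^k,z^{i_k,k}\rangle,\qquad G_{k+1}=\max_j\big(-\langle\hat R^k,z^{j,k+1}\rangle\big).$$

*Step 1: the gain from fresh noise.* Restricting $\eta^k$ to the output coordinates, we have
$$-\langle\hat R^k,z^{j,k+1}\rangle=-(1-\gamma)\langle\hat R^k,z^{j,k}\rangle+g_j,\qquad g_j=\big\langle\hat R^k,A\big(\eta^k\odot(v^{j,k}-\bar v^k)\big)\big\rangle.\tag{5.5}$$
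Given $\mathcal F_k$, the $g_j$ are centered Gaussian, and the other terms on the right sum to zero over $j$. Let $\mathcal A_k\in\mathcal F_k$ be the event that Lemma 5.1(i) holds for the matrix $A$ at time $k$. On $\mathcal A_k$,
$$\mathbb E[(g_i-g_j)^2\mid\mathcal F_k]\ge\zeta^2\lambda s_k^2/2\quad(i\ne j),\qquad\mathbb E[g_j^2\mid\mathcal F_k]\le4\Lambda s_k^2.$$

Set $V_{k+1}=\gamma G_{k+1}-g_{i_k}$. By Lemma 2.3 and $\gamma\ge\zeta^2/2$, we can fix $c_0=c_0(\zeta)\le1/2$ so that $\mathbb E[V_{k+1}\mid\mathcal F_k]\ge4\omega s_k$ on $\mathcal A_k$. On that event, $V_{k+1}$ is also a $4\sqrt\Lambda s_k$-Lipschitz function of $\eta^k/\zeta$.

Divide the times $k_0,\dots,K$ into consecutive complete blocks of $b=\lceil T\rceil$ steps. Within a block starting at $t$, we have $s_t/8\le s_k\le s_t$. Apply Proposition 2.1(i) successively to the martingale differences $\mathbf 1_{\mathcal A_k}(V_{k+1}-\mathbb E[V_{k+1}\mid\mathcal F_k])$. The probability that all $\mathcal A_k$ in the block hold but
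$$\sum_{k=t}^{t+b-1}V_{k+1}\ge3\omega\sum_{k=t}^{t+b-1}s_k\tag{5.6}$$
fails is at most $\exp(-c\omega^2T/\Lambda)\le e^{-cC_0\ell}$. The sum over all blocks is less than $\delta/2$. From now on we assume (5.6) for every block, together with the conclusions of Lemma 5.1.

*Step 2: a descent inequality.* Let $k_0\le k<K$ and $r_{k+1}>0$. By Lemma 5.1(iii), the residual of particle $j$ at time $k+1$ is within $\omega s_k$ of $R^k+z^{j,k+1}-z^{i_k,k+1}$. Choose $j$ attaining $G_{k+1}$, and use
$$\|R^k+z\|\le r_k+\langle\hat R^k,z\rangle+\|z\|^2/(2r_k).$$
With (5.5) and Lemma 5.1(ii), this gives
$$r_{k+1}\le r_k-G_{k+1}+(1-\gamma)B_k+g_{i_k}+\frac{Z^2s_k^2}{2r_k}+\omega s_k.$$

Since $\omega\le Z$, we have $\|R^{k+1}-R^k\|\le2Zs_k$, and so $\|\hat R^{k+1}-\hat R^k\|\le4Zs_k/r_k$. As $\|z^{j,k+1}\|\le Zs_k$, it follows that $B_{k+1}\le G_{k+1}+4Z^2s_k^2/r_k$. Adding $1-\gamma$ times this inequality yields
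$$r_{k+1}+(1-\gamma)B_{k+1}\le r_k+(1-\gamma)B_k-V_{k+1}+\frac{5Z^2s_k^2}{r_k}+\omega s_k.\tag{5.7}$$

*Step 3: induction over blocks.* We claim that $r_t\le\omega Ts_t/20$ at every block endpoint $t$. For large $C_0$, (5.2) gives $T\ge800Z^2/\omega^2$, and hence $Z\le\omega T/800$. The claim holds at $t=k_0$, because $s_{k_0}\ge s/3$ and
$$r_{k_0}\le\sqrt M+Zs\le\omega Ts/60.$$

Suppose that it holds at $t$ and fails at $t+b$. By monotonicity, $r_k\ge\omega Ts_k/160$ throughout the block. Thus $5Z^2s_k^2/r_k\le\omega s_k$ there. Sum (5.7), and use (5.6) and $|B_k|\le Zs_k$. We obtain
$$r_{t+b}\le r_t+2Zs_t-\omega\sum_{k=t}^{t+b-1}s_k\le\omega Ts_t\Big(\frac1{20}+\frac1{400}-\frac18\Big)<0,$$
which is impossible. This proves the claim.

The last endpoint satisfies $t>K-b$, so $s_t\le e^3sn^{-1/(20T)}$. Since $\|F(x_\infty)-y\|\le r_t$ and $c_0\le1/2$, we obtain (5.4). Lemma 3.3 gives the statement for SICBO. ∎

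### 5.2 Lower bound

The proof above uses only order $\log n$ iterations. The next theorem limits what the whole infinite run can achieve.

**Assumption 3.** For some $D\ge1$, the map $F:\mathbb R^d\to\mathbb R^M$ and the initial points satisfy
$$\|F(x)-F(x')\|\le\sqrt M\,(d+\|x\|+\|x'\|)^D\|x-x'\|,\qquad\mathbb E\|a^i\|\le d^D.$$
The label vector $y$ is uniform on $[-1,1]^M$ and is independent of the initial points and the noise.

Networks of fixed depth with a Lipschitz activation and inputs in the unit ball satisfy the first condition. The exponent $D$ then depends only on the depth and the activation.

**Theorem 5.3.** Under Assumption 3 there are $c,C>0$, depending only on $\zeta$ and $D$, such that each of the following statements holds with probability at least $1-1/d-2^{-M}$.

(i) Suppose that each $\bar x^{\star,k}$ is one of the particles, chosen by any rule, and that $\log N\le cM$. Then
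$$\|F(x_\infty)-y\|\ge c\sqrt M\,(Nd)^{-C\log N/M}.$$

(ii) Suppose that $M\ge CN\log^2(Nd)$. Then $\|F(x_\infty)-y\|\ge c\sqrt M$ for any weights $\pi^k$. This includes SICBO at every temperature and with every smoothing schedule.

*Proof.* By Lemma 3.1, $U\le(Nd)^C$ with probability at least $1-1/d$. Condition on initial data and noise for which this holds. On the ball of radius $U$, the map $F$ is $\sqrt M(Nd)^C$-Lipschitz. Let $0<\varepsilon<1/2$ and $k=\lceil C\log(Nd/\varepsilon)\rceil$. Then (3.3) gives
$$\|F(x_\infty)-F(\bar x^{\star,k})\|\le\varepsilon\sqrt M.$$
A ball of radius $r$ in $\mathbb R^M$ has volume at most $(r\sqrt{2\pi e/M})^M$. Hence $y$ lies within $3\varepsilon\sqrt M$ of a given point with probability at most $(7\varepsilon)^M$.

(i) The point $\bar x^{\star,k}$ is one of the points $x(\sigma)$ with $|\sigma|=k+1$. This list does not depend on $y$, and it has at most $N^{k+1}\le(Nd/\varepsilon)^{C_3\log N}$ members. If $C_3\log N\le M/2$, then the probability that $\|F(x_\infty)-y\|\le\varepsilon\sqrt M$ is at most
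$$(Nd)^{C_3\log N}(49\varepsilon)^{M/2}.$$
This equals $2^{-M}$ for $\varepsilon=(Nd)^{-2C_3\log N/M}/196$.

(ii) Take $\varepsilon=1/28$. Round each of $\pi^0,\dots,\pi^k$ to an $\ell_1$ net of the simplex with mesh $(Nd)^{-C}$. By Lemma 3.1, this changes the output by at most $\varepsilon\sqrt M$. There are at most $\exp(CN\log^2(Nd))\le2^M$ rounded sequences. The probability of an error below $\varepsilon\sqrt M$ is therefore at most $2^M4^{-M}$. ∎

**Remark 5.4.** For fixed $N$ and depth, part (i) shows that the best-particle rule needs $\exp(\Omega(M))$ parameters to fit random labels to a small constant error. This holds however close $\rho$ is to $1$. The need for great width in Theorem 4.3 is therefore a property of the algorithm.

## 6 Examples with matching bounds

We give two families in which $\lambda$ and $\Lambda$ are of order one.

**Example 6.1** (Two layers with independent initialization). Let $\phi$ be $\tanh$ or the nonsmooth function $\max\{-1,\min\{t,1\}\}$. Let the inputs $u_m\in\{\pm p^{-1/2}\}^p$ be pairwise orthogonal, and put $\psi_l(w)=(\phi(\langle w,u_m\rangle))_{m\le M}$. Then $H=1$.

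Fix a word $\sigma$. By Lemma 3.2(i), the coordinates of $w=w_l(\sigma)$ are i.i.d. and symmetric. Two distinct inputs agree in exactly half of their coordinates. Their preactivations therefore have the form $X+Y$ and $X-Y$, with $X,Y$ i.i.d. Since $\phi$ is odd, exchanging $X$ and $Y$ gives $\mathbb E\phi(X+Y)\phi(X-Y)=0$. So the Gram matrix in (5.1) is diagonal.

With probability at least $c$, at least $cp$ coordinates of $w$ have absolute value at least $1/4$. The Paley–Zygmund inequality, applied to the signs of the coordinates, then gives $\mathbb P(|\langle w,u_m\rangle|\ge c)\ge c$. Thus (5.1) holds with $\lambda=c$ and $\Lambda=1$.

**Example 6.2** (Deep ReLU networks). Take (4.1) with fixed $L\ge3$ and $\bar n=n\ge2Mp$. Let the inputs lie in the unit ball, with $\|u_m-u_{m'}\|_1\ge1/n$ for $m\ne m'$.

Let the first layer compute the positive and negative parts of all coordinates of all vectors $u-u_m$. Neuron $l$ of the second layer can then compute $\sqrt M(1-n\|u-u_{m(l)}\|_1)_+$, where $m(l)\equiv l\pmod M$. Let any further hidden layers copy these values.

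If all particles start with these hidden parameters, those parameters never move. Assumption 2 then holds with the constant maps $\psi_l=\sqrt Me_{m(l)}$, and with $\lambda=1/2$ and $\Lambda=2$. By Lemma 3.3, a sufficiently small Gaussian perturbation makes the initial law absolutely continuous and preserves the conclusion of Theorem 5.2. For random labels we apply this argument to the joint probability, so the size of the perturbation does not depend on $y$. Unlike the initialization in Theorem 4.3, this one is tailored to the inputs.

**Corollary 6.3.** Consider the best-particle rule for least squares on a network from Example 6.1 or 6.2, with $y$ uniform on $[-1,1]^M$ and $M\ge2$. Fix $\delta\in(0,1)$ and a sufficiently large $D$, and let constants depend on $\zeta,\delta,L,D$. Assume
$$n\ge\max\{N,(Mp)^C\},\qquad M\ge C\log N\cdot\log(Mp\log n).\tag{6.1}$$
Call an initial law *admissible* if it does not depend on $y$ and satisfies $\mathbb E\|a^i\|\le d^D$. Put $\mathrm{Err}=\|F(x_\infty)-y\|/\sqrt M$.

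(i) There are $\gamma$ satisfying (1.2) and an admissible, absolutely continuous initial law such that $\mathrm{Err}\le Cn^{-c\log N/M}$ with probability at least $1-\delta$.

(ii) For every $\gamma$ satisfying (1.2) and every admissible initial law, $\mathrm{Err}\ge cn^{-C\log N/M}$ with probability at least $1-\delta$.

*Proof.* Under (6.1) we have $\kappa\le CM^2p$ and $\ell\le CM/\log N$. So (5.2) holds with $T=C'M/\log N$. Choose $s\le1$ with $sT\sqrt{\lambda\log N}=C_0\sqrt M$. Theorem 5.2, applied conditionally on $y$, gives (i).

Condition (6.1) also gives $\log(Nd)\le C\log n$, $\log N\le cM$ and $1/d+2^{-M}\le\delta$. Theorem 5.3(i) then gives (ii). ∎

## 7 Conclusions

We have shown that network width can replace swarm size in consensus-based optimization with common noise. At low temperature and with slow contraction, two particles approach the global minimum on sufficiently wide ReLU networks, even for multimodal and non-Lipschitz losses. For the least-squares problems of Section 6 at zero temperature, the attainable accuracy is governed by the single quantity $\log N\log n/M$.

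Two questions are left open. Theorem 5.2 uses bounded neurons, and we have no rate for ReLU networks with independent centered initialization. At positive temperature, the lower bound of Theorem 5.3(ii) does not match the upper bound.
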